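# Kernel interpolation in Sobolev spaces with learned bandwidths and features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum norm interpolation of noisy data with the kernel of $H^s(\mathbb R^d)$ when the geometry of the kernel is fitted to the data. For every $s>d/2$, the excess risk stays above a constant simultaneously for all bandwidth matrices of norm at most $\exp(n^{1/(2d)})$. For $s\le (d+1)/2$, which includes the Laplace kernel, the same holds for every input distribution and for nonlinear feature maps into $\mathbb R^d$ with up to $cn/\log n$ parameters, provided no two training features are exponentially close. The number of parameters is optimal up to the logarithm. The smoothness threshold is exact for $d\ge2$: above it, a family with five parameters contains consistent interpolants.

**Keywords:** Kernel interpolation, benign overfitting, feature learning, radial basis functions

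## 1. Introduction

Interpolating noisy labels can be harmless in high dimension (Bartlett et al., 2020; Liang and Rakhlin, 2020). In fixed dimension the standard kernels behave differently. Rakhlin and Zhai (2019) proved that Laplace kernel interpolation is inconsistent in odd dimensions, however the bandwidth is chosen. Buchholz (2022), the work closest to ours, proved this for the kernel of $H^s(\mathbb R^d)$ with $d/2<s<3d/4$ and scalar bandwidths $\gamma<1$, and conjectured that smoother kernels fail too.

Haas et al. (2023) extended this result, in the same range of $s$, to estimators that overfit with nearly minimal norm. They also treated every $s>d/2$ for a fixed dot-product kernel on the sphere, in expectation, and showed that kernels with an added spike can be consistent. Karhadkar et al. (2026) covered nearly minimal interpolants in $W^{k,p}$ for $d/p<k<3d/(2p)$. Li et al. (2024) ruled out polynomial rates for fixed kernels. Beaglehole et al. (2023) allowed more kernels and any bandwidth, but for inputs on a grid.

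To our knowledge, none of these lower bounds lets more than a scalar bandwidth vary freely with the data. In practice one learns a full metric, as in recursive feature machines (Radhakrishnan et al., 2024), or applies the kernel to the output of a trained network (Wilson et al., 2016). We ask whether this freedom can make interpolation consistent. Our contributions are the following.

- We prove inconsistency for all $s>d/2$, uniformly over bandwidth matrices. This contains Theorem 1 of Buchholz (2022).
- For $s\le(d+1)/2$ we prove inconsistency uniformly over large classes of nonlinear feature maps. The input distribution is arbitrary and the failure probability is exponentially small.
- We show that the second result is false for every $s>(d+1)/2$ when $d\ge2$. The Laplace kernel therefore lies exactly at the threshold.

## 2. Setting and main results

### 2.1. Setting

Fix $d\ge1$ and $s>d/2$, and put $\nu=s-d/2$. Let
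$$k(z)=\kappa(|z|^2),\qquad \kappa(t)\propto\int_0^\infty u^{\nu-1}e^{-u-t/(4u)}\,du,\qquad \kappa(0)=1.\tag{1}$$
Then $\hat k(\xi)\propto(1+|\xi|^2)^{-s}$, so the RKHS $\mathcal H$ of $k$ is $H^s(\mathbb R^d)$. The Laplace kernel is the case $\nu=1/2$. For distinct points $z_1,\dots,z_n$, the Lagrange functions $\ell_i$ are the elements of $\operatorname{span}_j k(\cdot-z_j)$ with $\ell_i(z_j)=\mathbf 1_{i=j}$.

**Assumption 1** *The inputs $x_1,\dots,x_n$ are i.i.d. with law $\rho$ on a measurable space $\Omega$, and $y_i=f^*(x_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. The function $f^*$ is bounded and $\|f^*\|_{L^2(\rho)}>0$.*

A feature map is a measurable map $\varphi:\Omega\to\mathbb R^d$. If the features $z_i=\varphi(x_i)$ are distinct, we set
$$g_\varphi=\sum_iy_i\ell_i,\qquad f_\varphi=g_\varphi\circ\varphi,\qquad \mathcal R(\varphi)=\int(f_\varphi-f^*)^2\,d\rho .$$
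Thus $f_\varphi$ is the minimum norm interpolant for the kernel $k(\varphi(x)-\varphi(x'))$. A bandwidth matrix $\Gamma$ corresponds to $\varphi_\Gamma(x)=\Gamma^{-1}x$. Some of our results use a density.

**Assumption 2** *$\Omega\subset\mathbb R^d$ is a bounded Borel set and $\rho$ has a bounded density.*

We measure the size of a class $\Phi$ of feature maps as follows. The class is deterministic but may depend on $n$.

**Assumption 3** *$\Phi$ has complexity $(p,\Lambda)$, where $p\ge1$ and $\Lambda\ge n$. This means that for all $N$ and $x_1,\dots,x_N\in\Omega$, the set $\{(\varphi(x_1),\dots,\varphi(x_N)):\varphi\in\Phi\}$ is covered by the images of at most $(\Lambda N)^p$ polynomial maps $\mathbb R^p\to\mathbb R^{dN}$ of degree at most $\Lambda$.*

For linear maps of $\mathbb R^d$ one can take $p=d^2$. For a ReLU architecture with $W$ unrestricted real weights and depth $D$, one can take $p=WD$ and $\Lambda=\max(n,8eWD)$. This follows by applying (A1) of Appendix A layer by layer, as in Bartlett et al. (1998).

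We call $\varphi\in\Phi$ *admissible* if $|\varphi(x_i)-\varphi(x_j)|\ge e^{-\Lambda}$ for all training indices $i\neq j$. Events quantified over $\Phi$ are assumed measurable. After completion, this holds for every class measurably parametrised by a Euclidean space.

The constants $c,C>0$ may change from line to line. They never depend on $n$, $p$, $\Lambda$ or $\varphi$. We take $n\ge2$, and in proofs we assume that $n$ is large, since otherwise enlarging $C$ makes the probability bounds trivial.

### 2.2. Main results

**Theorem 1** *Let $s>d/2$ and let Assumptions 1 and 2 hold. With probability at least $1-C\exp(-cn^{1/(2d)})$,*
$$\mathcal R(\varphi_\Gamma)\ge c\quad\text{for all invertible }\Gamma\in\mathbb R^{d\times d}\text{ with }\|\Gamma\|\le\exp(n^{1/(2d)}).$$

There is no restriction on the condition number of $\Gamma$. For rough kernels the feature map may be nonlinear.

**Theorem 2** *Let $d/2<s\le(d+1)/2$. There are $c,C>0$, depending only on $d,s,\sigma,\|f^*\|_\infty$ and $\|f^*\|_{L^2(\rho)}$, with the following property. If Assumptions 1 and 3 hold and $p\log\Lambda\le cn$, then with probability at least $1-Ce^{-cn}$,*
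$$\mathcal R(\varphi)\ge c\quad\text{for all admissible }\varphi\in\Phi .$$

Only the dimension of the features matters here, and the inputs may have any dimension. The bound holds even if $\varphi$ is selected with knowledge of $f^*$ and of the noise. For smoother kernels it fails.

**Theorem 3** *Let $d\ge2$ and $s>(d+1)/2$, and let Assumptions 1 and 2 hold. For each measurable $F$ with $|F|\le\|f^*\|_\infty$ there is an explicit class $\Phi_n(F)$ of complexity $(5,n^{26})$ such that the following holds with probability $1-O(1/n)$. For every such $F$, some admissible $\varphi\in\Phi_n(F)$ satisfies*
$$\|f_\varphi-F\|_{L^2(\rho)}\le C/n .$$

Taking $F=f^*$ shows that Theorem 2 does not extend to these kernels. One may also take $F$ to be any truncated estimator of $f^*$.

**Remark 4** *For every $s$, complexity $(dn,n)$ is enough to reach risk $O(n^{-2})$; see Section C.5. So the condition $p\log\Lambda\le cn$ is sharp up to the logarithm. For fixed $p$ one may take $\Lambda=e^{cn/p}$, and admissibility then excludes only doubly exponentially small distances.*

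### 2.3. Proof overview

Like Rakhlin and Zhai (2019) and Buchholz (2022), we distinguish two reasons for failure. Call $\varphi$ *$(A,\tau)$-concentrated* if $\rho(\varphi\in E)\ge\tau$ for some union $E$ of at most $An$ unit balls. This replaces the condition $\gamma\gtrsim n^{-1/d}$. For concentrated maps the noise causes a constant error.

**Proposition 5** *Let $s>d/2$, $A\ge1$ and $\tau\in(0,1)$, and let Assumptions 1 and 3 hold. With probability at least $1-\Lambda^{Cp}e^{-cn}$, every admissible $(A,\tau)$-concentrated $\varphi\in\Phi$ has $\mathcal R(\varphi)\ge c\sigma^2$. The constants depend only on $d,s,A,\tau$ and $\|f^*\|_\infty/\sigma$.*

For the other maps we show that the interpolant is small at most test points.

**Proposition 6** *Let Assumption 1 hold and let $\eta\in(0,1]$. There is a constant $A\ge1$ such that $\{|g_\varphi|>\eta\}$ is covered by $An$ unit balls in the following cases.*

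*(a) If $s\le(d+1)/2$: with probability at least $1-e^{-cn}$, for all $\varphi$ with distinct training features. Here $A$ depends only on $d,s,\eta,\sigma,\|f^*\|_\infty$.*

*(b) If Assumption 2 holds: with probability at least $1-C\exp(-cn^{1/(2d)})$, for all $\varphi_\Gamma$ in Theorem 1 such that $\Gamma^{-1}\Omega$ cannot be covered by $n$ unit balls. On the same event, all $\varphi_\Gamma$ in Theorem 1 are admissible for $\Lambda=2n$.*

**Proof of Theorems 1 and 2** Choose $\eta\in(0,1]$ and $\tau>0$, depending only on the two norms of $f^*$, with $\rho(|f^*|\ge2\eta)\ge2\tau$. Take $A$ from Proposition 6. Proposition 5 handles the $(A,\tau)$-concentrated maps, with $(p,\Lambda)=(d^2,2n)$ in the case of Theorem 1. For every other map, Proposition 6 gives $\rho(|f_\varphi|>\eta)<\tau$. Hence $\mathcal R(\varphi)\ge\tau\eta^2$. ■

The propositions rest on four arguments.

**Radial basis function arguments.** On certain point patterns of bounded size, called chains, we build localised combinations of kernel translates.

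**Geometric arguments.** Every large finite set contains many chains. If they are selected greedily, their functions interact weakly on average.

**Spectral arguments.** It follows that the matrix taking labels to predictions on a second sample has $cn$ singular values of size at least $c$. A small error is then exponentially unlikely, and a union bound over $\Phi$ is possible.

**Functional analytic arguments.** Lagrange functions decay exponentially. For $\nu\le1/2$ the constant does not depend on the separation of the nodes. For $\nu>1/2$, one close pair of nodes creates a large field far away, and this gives Theorem 3.

**Relation to Buchholz (2022).** That proof bounds the RKHS norm of the interpolant. For smooth kernels or irregular features, the norm is dominated by the closest pair of points, so we do not use it. We retain the two regimes and, in Lemma 14, the sequential treatment of close pairs.

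## 3. Proof

### 3.1. The radial basis function part

Put $Q=\lceil2\nu\rceil+d$. Let $J$ be one more than the dimension of the space of polynomials of degree at most $Q$ on $\mathbb R^d$, and let $m=3J+2$.

Let $\vartheta\in(0,1)$. A tuple $(w_0,\dots,w_m)$ of distinct points, with $r_j=|w_j-w_0|$, is a *$\vartheta$-chain* if

- the ratios $r_{j+1}/r_j$, $1\le j<m$, are at least $1/\vartheta$ and form a monotone sequence;
- the unit vectors $(w_j-w_0)/r_j$, $j\ge1$, are within distance $\vartheta$ of each other.

The points $w_3,w_6,\dots,w_{3J}$ are its *sources*. The other points are its *probes*.

**Lemma 7** *There are $\vartheta,r_*\in(0,1)$ and $C$, depending only on $d,s$, with the following property. For every $\vartheta$-chain $G$ of diameter $r\le r_*$, there are a linear combination $\psi$ of the kernel translates at its sources and two probes $w,w'$ such that $\psi(w)-\psi(w')=1$ and*
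$$|\psi(x)|+D|\nabla\psi(x)|\le C(1+D/r)^{-d-1}\quad\text{whenever } D=\operatorname{dist}(x,G)>0.\tag{2}$$

The decay comes from vanishing moments, a classical device for radial basis functions (Buhmann, 2003). The proof is in Section C.1. From now on $\vartheta$ is fixed and we speak simply of chains.

### 3.2. The geometric part

**Lemma 8** *There is $M=M(d,s)$ such that any $M$ distinct points of $\mathbb R^d$ contain a chain.*

Call a family of finite sets with positive diameters *$M$-sparse* if, for every $r>0$, each set of diameter less than $r$ meets fewer than $M$ members of diameter at least $r$.

Given finitely many distinct indexed points, repeatedly remove a chain of smallest diameter, breaking ties by the indices. This *greedy sequence* has nondecreasing diameters and is $M$-sparse. Indeed, suppose that a set of diameter less than $r$ met $M$ chains of diameter at least $r$. When the first of these was removed, Lemma 8 would have provided a smaller chain. In the same way, repeatedly removing an $M'$-point subset of smallest diameter gives an $M'$-sparse family for any $M'\ge2$.

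**Lemma 9** *Let $(G_a)_{a\in I}$ and $(H_b)_{b\in I'}$ be $M'$-sparse families. Let $\psi_a$ be continuous functions satisfying (2) with respect to $G_a$. Then*
$$\sum_{a,b}\ \max_{x,x'\in H_b}|\psi_a(x)-\psi_a(x')|\le CM'(|I|+|I'|).$$

Both lemmas are proved in Section C.2.

### 3.3. The spectral part

Consider points $z_1,\dots,z_N$, a set $T$ of $n$ training indices, and its complement $U$. If the training points are distinct, define $S=(\ell_i(z_j))_{j\in U,i\in T}$. For a function $g$, write $g_T$ and $g_U$ for its vectors of values. Then $g_U=Sg_T$ whenever $g\in\operatorname{span}_{i\in T}k(\cdot-z_i)$.

**Proposition 10** *Let the $z_j$ be distinct. Suppose they contain an $M$-sparse family of at least $c_*n$ disjoint chains of diameter at most $r_*$, each with its sources in $T$ and its probes in $U$. Then, for $n\ge C$, the matrix $S$ has at least $cn$ singular values that are at least $c$. The constants depend only on $d,s,c_*$.*

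**Proof** Index the chains by $I$ and note that $|I|\le n$. Take $\psi_a,w_a,w_a'$ from Lemma 7. The matrix $B_{ba}=\psi_a(w_b)-\psi_a(w_b')$ has unit diagonal. Lemma 9 gives $\sum|B_{ba}|\le C_1|I|$ with $C_1\ge1$.

We extract a well conditioned submatrix by random selection, as in Bourgain and Tzafriri (1987). Keep each index independently with probability $\theta=1/(8C_1)$. The retained off-diagonal entries have total absolute value $\Sigma$, with $\mathbb E\Sigma\le\theta^2C_1|I|$. Delete the indices whose off-diagonal absolute row or column sum exceeds $1/2$. There are at most $4\Sigma$ of them.

On average at least $\theta|I|/2$ indices remain. So there is a set $I_0$ of at least $3c_1n$ indices, where $c_1=\theta c_*/6$, on which $\|B-\mathrm{Id}\|\le1/2$ by the Schur test. For $t\in\mathbb R^{I_0}$ and $g=\sum t_a\psi_a$, this gives
$$\sqrt2\,|g_U|\ge|Bt|\ge|t|/2 .\tag{3}$$

Next we bound $g_T$. Split the training points greedily into sets $H_b$ of $M'=\lceil2/c_1\rceil$ points, leaving fewer than $M'$ points over. Fix a base point in each $H_b$. Require $g$ to vanish at all base points and leftover points. For large $n$, these are at most $c_1n$ linear conditions on $t$.

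Under these conditions $g_T=Et$. Here $E_{ia}$ is $\psi_a(z_i)$ minus the value of $\psi_a$ at the corresponding base point, and the rows of leftover points are zero. The entries of $E$ are bounded by (2), and their absolute values sum to at most $Cn$ by Lemma 9. Thus $\|E\|_F^2\le C_2n$, and at most $c_1n$ singular values of $E$ exceed $\sqrt{C_2/c_1}$.

Requiring $t$ to be orthogonal to those singular directions leaves a space of dimension at least $c_1n$ on which $|g_T|\le C|t|$. By (3), the map $t\mapsto g_T$ is injective on this space and $|Sg_T|\ge c|g_T|$. The min-max principle finishes the proof. ■

For a feature map and $z_j=\varphi(x_j)$, write $S_\varphi$ for this matrix. Let $V_\varphi\subset\mathbb R^N$ be its graph and $P_\varphi$ the orthogonal projection onto $V_\varphi$. The matrices $S_\varphi$ may be very large, so we discretise their graphs.

**Lemma 11** *Let Assumption 3 hold and let $N=Ln$. Fix $x_1,\dots,x_N$ and $T$. The admissible maps can be divided into at most $\Lambda^{Cp}$ classes such that $\|P_\varphi-P_{\varphi'}\|\le1/n$ within each class. Here $C=C(d,s,L)$.*

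The proof is in Section C.3. We combine these results with the ghost sample method of Vapnik and Chervonenkis (1971).

**Proof of Proposition 5** We will choose a large integer $L\ge2$ and then a small $c_0>0$. Draw $N=Ln$ inputs, and let the training set be a uniformly random $n$-subset $T$. Let $\mathcal B$ be the event that some admissible $\varphi$ has both of the following properties:

1. at least $\tau N/4$ of the points $\varphi(x_j)$, counted with multiplicity, lie in a union of at most $An$ unit balls;
2. $\sum_{j\in U}(f_\varphi(x_j)-f^*(x_j))^2\le4c_0\sigma^2N$.

Suppose the training data admit an admissible concentrated $\varphi$ with $\mathcal R(\varphi)<c_0\sigma^2$. Given these data, that map has each property with probability at least $3/4$, by Chebyshev's and Markov's inequalities. So the failure probability is at most $2\mathbb P(\mathcal B)$. We bound $\mathbb P(\mathcal B)$ conditionally on $x_1,\dots,x_N$.

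*Step 1: the random split.* Put $z_j=\varphi(x_j)+jte_1$. For each $\varphi$, these points are distinct for all small $t>0$. Their greedy sequence, viewed as a sequence of index tuples, is determined by the signs of at most $N^C$ polynomials of bounded degree in the $z_j$. By Assumption 3 and (A1), at most $\Lambda^{Cp}$ sequences occur as $\varphi$ and $t$ vary. This list does not depend on $T$.

Fix a sequence of length at least $n$, and put $c_*=L^{-m-1}/2$. Call a chain active if its sources are in $T$ and its probes are in $U$. If indices joined $T$ independently with probability $1/L$, the chains would be active independently, each with probability at least $2c_*$. In that model the event $|T|=n$ has probability at least $1/(N+1)$. Conditioning on it and using (A2), we see that fewer than $c_*n$ of the first $n$ chains are active with probability at most $(N+1)e^{-c_*n/4}$. Outside an event of probability $\Lambda^{Cp}e^{-cn}$, this happens for no sequence in the list. Fix such a $T$.

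Let $\varphi$ be admissible with property 1. For small $t$, at least $\tau N/4$ of the $z_j$ lie in a union of $CAn$ sets of diameter at most $r_*$. Once all greedy chains of diameter at most $r_*$ have been removed, each of these sets contains fewer than $M$ points. The number of such chains is therefore at least
$$\frac{\tau Ln/4-CAMn}{m+1},$$
which is at least $n$ if $L$ is large. Proposition 10 now applies. Since the training features are distinct, $S$ is continuous at $t=0$. Letting $t\to0$, we find that $S_\varphi$ has at least $cn$ singular values that are at least $c$.

*Step 2: the noise.* Consider each class of Lemma 11 that contains a map with property 1, and choose one such map $\varphi_0$ in it. This choice does not involve the noise. Let $v=(y_T,(f^*(x_j))_{j\in U})$. By (A3), $|v|\le C\sigma\sqrt N$ outside an event of probability $e^{-n/2}$. If this bound holds and $\mathcal B$ occurs, then some representative satisfies
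$$\operatorname{dist}(v,V_{\varphi_0})\le2\sigma\sqrt{c_0N}+|v|/n\le3\sigma\sqrt{c_0N}.\tag{4}$$

With $S=S_{\varphi_0}$, the left side equals $|(\mathrm{Id}+SS^\top)^{-1/2}(Sv_T-v_U)|$. In a basis of left singular vectors of $S$, this vector has $q=\lceil cn\rceil$ independent Gaussian coordinates with standard deviation at least $c\sigma$. By (A3), the probability of (4) is at most $(C\sqrt{c_0})^q$, with $C$ independent of $c_0$. This is at most $e^{-q}$ for small $c_0$. A union bound over the representatives completes the proof. ■

### 3.4. The functional analytic part

For distinct nodes $z_1,\dots,z_n$, let $q_i=\min(1,\min_{j\ne i}|z_i-z_j|)$.

**Lemma 12** *There are $\alpha\in(0,1/4]$ and $C$, depending only on $d,s$, such that $|\ell_i(x)|\le Cq_i^{-\nu}e^{-\alpha|x-z_i|}$ for all $x$.*

Exponential decay is well known for quasi-uniform nodes (Hangelbroek et al., 2010). Our proof uses exponential weights in the manner of Combes and Thomas (1973). For rough kernels the factor $q_i^{-\nu}$ can be removed.

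**Lemma 13** *If $\nu\le1/2$, then $|\ell_i(x)|\le Ce^{-\alpha|x-z_i|}$ for $|x-z_i|\ge1$, where $C=C(d,s)$.*

For linear features we instead control the $q_i$ on average.

**Lemma 14** *Under Assumption 2, the following holds with probability at least $1-C\exp(-cn^{1/(2d)})$ for all $\Gamma$ in Theorem 1. The nodes $z_i=\Gamma^{-1}x_i$ satisfy $q_i\ge\exp(-2n^{1/(2d)})$. If $\Gamma^{-1}\Omega$ cannot be covered by $n$ unit balls, then also $\sum_i\log^d(1/q_i)\le Cn$.*

The three lemmas are proved in Section C.4.

**Proof of Proposition 6** In case (a), let $R_i=1+\alpha^{-1}\log^+(C|y_i|)$. In case (b), let $R_i=1+\alpha^{-1}\log^+(C|y_i|q_i^{-\nu})$. Lemma 13 or Lemma 12, respectively, gives
$$\min(1,|g_\varphi(z)|)\le\sum_ie^{-\alpha(|z-z_i|-R_i)_+}.$$
Tile $\mathbb R^d$ by cubes of diameter one. The suprema of the $i$-th term over these cubes sum to at most $CR_i^d$. Hence at most $C\eta^{-1}\sum R_i^d$ cubes meet $\{|g_\varphi|>\eta\}$.

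By (A3), $\sum y_i^2\le Cn$ with probability at least $1-e^{-n/2}$. This gives $\sum R_i^d\le Cn$ in case (a). In case (b), Lemma 14 gives the same bound and also admissibility. ■

Theorem 3 is proved in Section C.5.

## 4. Conclusion

Learning a bandwidth matrix does not make Sobolev kernel interpolation consistent, whatever the smoothness. For $d\ge2$, the same is true of nonlinear features of complexity $p\log\Lambda\le cn$ exactly when $s\le(d+1)/2$. We have not removed the bound on $\|\Gamma\|$ in Theorem 1 or the admissibility condition in Theorem 2. For nonlinear features with $d=1$ and $s>1$, we prove only Proposition 5.

## References

P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

D. Beaglehole, M. Belkin, P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*, 2023.

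J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

M. Buhmann. *Radial Basis Functions*. Cambridge University Press, 2003.

J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 2010.

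K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

Y. Li, H. Zhang, Q. Lin. Kernel interpolation generalizes poorly. *Biometrika*, 2024.

T. Liang, A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.

A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.

A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

I. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

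A. Wilson, Z. Hu, R. Salakhutdinov, E. Xing. Deep kernel learning. *AISTATS*, 2016.

## Appendix A. Counting and concentration inequalities

**(A1)** A list of $j\ge1$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables takes at most $(8e\Delta j)^p$ sign vectors in $\{-1,0,1\}^j$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(A2)** A binomial variable $X$ with mean $\mu$ satisfies the Chernoff bounds $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(X\ge2\mu+t)\le e^{-t}$.

**(A3)** The noise vector satisfies $\mathbb P(|\varepsilon|>2\sigma\sqrt n)\le e^{-n/2}$. If $Y\in\mathbb R^q$ has independent Gaussian coordinates with arbitrary means and standard deviations at least $b$, then $\mathbb P(|Y|\le tb\sqrt q)\le(\sqrt e\,t)^q$. The second bound follows by multiplying the maximal density by the volume of the ball.

## Appendix B. Functional analytic tools

Formula (1) can be rewritten as
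$$k(z)=c\int_0^\infty t^{2\nu}e^{-t^2/4}e^{-|z|^2/t^2}\frac{dt}t=c'|z|^\nu K_\nu(|z|).\tag{5}$$
The following facts come from this integral and from the standard series, asymptotics and integral formulas for the Bessel function $K_\nu$ (DLMF, §§10.25–10.32 and 10.40).

**(K1)** For $|\beta|>2\nu$ and $z\neq0$, $|\partial^\beta k(z)|\le C_\beta|z|^{2\nu-|\beta|}$. For all $\beta$ and $|z|\ge1$, $|\partial^\beta k(z)|\le C_\beta e^{-|z|/2}$.

**(K2)** $k=c_\nu h+k_0$, where $c_\nu\ne0$ and $k_0\in C^{\lfloor2\nu\rfloor+1}(\mathbb R^d)$ is even. Here $h(z)=|z|^{2\nu}$ if $\nu\notin\mathbb N$, and $h(z)=|z|^{2\nu}\log|z|$ if $\nu\in\mathbb N$.

**(K3)** $-\kappa'(t)=c\,t^{\nu/2-3/4}e^{-\sqrt t}(1+O(t^{-1/2}))$ as $t\to\infty$.

**(K4)** For $\nu<1/2$, $k(z)=c\int_1^\infty e^{-t|z|}(t^2-1)^{-\nu-1/2}dt$.

Below, a measure means a finitely supported signed measure $a=\sum a_j\delta_{z_j}$. We write
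$$\|a\|_*^2=\sum_{i,j}a_ia_jk(z_i-z_j)=\|k*a\|_{\mathcal H}^2 .$$
This is the dual norm, and $\|g\|_{\mathcal H}=\sup_{\|a\|_*\le1}\langle a,g\rangle$ for $g\in\mathcal H$. Multiplication by a function in $C_c^\infty$ is bounded in both norms.

The *residual* of a measure $\mu$ with respect to a set of nodes is $a=\mu-\sum_i\langle\mu,\ell_i\rangle\delta_{z_i}$. The function $k*a$ is the orthogonal projection of $k*\mu$ onto the functions that vanish at the nodes. In particular $\|a\|_*\le\|\mu\|_*$, and $a$ annihilates every $k(\cdot-z_i)$.

A rescaled smooth bump, equal to one at $z_i$ and supported in $B(z_i,q_i/2)$, has $\mathcal H$-norm at most $Cq_i^{-\nu}$. Therefore
$$\|\ell_i\|_{\mathcal H}\le Cq_i^{-\nu},\qquad |a(\{z_i\})|\le Cq_i^{-\nu}\|a\|_*\tag{6}$$
for every measure $a$ with no other atom in that ball.

## Appendix C. Omitted proofs

### C.1. Proofs for the radial basis function arguments

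**Proof of Lemma 7** Translate so that $w_0=0$, and write $v_j=w_{3j}$. By the choice of $J$, some nonzero $a=\sum_{j=1}^Ja_j\delta_{v_j}$ annihilates all polynomials of degree at most $Q$. Normalise it so that the numbers $b_j=a_j|v_j|^{2\nu}$ satisfy $\sum|b_j|=1$. Put $\psi_0=k*a$.

*Decay.* For $|x|\ge2r$, Taylor expansion in $v_j$ and (K1) give
$$|\psi_0(x)|+|x||\nabla\psi_0(x)|\le C\sum_j|a_j||v_j|^{Q+1}|x|^{2\nu-Q-1}\le C(r/|x|)^{d+1}.$$

*Gradient.* Let $m_0=\lceil2\nu\rceil$. Subtract from $\nabla_xe^{-|x-v|^2}$ its Taylor polynomial in $v$ of degree $m_0-1$. The difference is bounded by $C|v|^{2\nu}(e^{-|x|}+e^{-|x-v|})$. For $|v|\le1$ this follows from Taylor's theorem, and for $|v|>1$ by bounding each term. Since $a$ annihilates the polynomial, rescaling and (5) yield
$$|\nabla\psi_0(x)|\le C\int_0^\infty t^{-2}e^{-D/t}dt=C/D .$$

It now suffices to find probes with
$$|\psi_0(w)-\psi_0(w')|\ge c\max\Big(1,\sup_{|x|\le2r}|\psi_0(x)|\Big),\tag{7}$$
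because $\psi=\psi_0/(\psi_0(w)-\psi_0(w'))$ then satisfies (2). By (K2) and Taylor's theorem, $|k_0*a|\le Cr^{\lfloor2\nu\rfloor+1-2\nu}$ on $B(0,2r)$. For small $r_*$ it is therefore enough to prove (7) with $h*a$ in place of $\psi_0$.

*The homogeneous part.* Let $\iota=1$ if $\nu\in\mathbb N$, and $\iota=0$ otherwise. For $x,v\ne0$ define
$$E(x,v)=|v|^{-2\nu}\Big(h(x-v)-\sum_{i<m_0}\frac{(-v\cdot\nabla)^ih(x)}{i!}\Big)-\iota\log\max(|x|,|v|).$$
This function is continuous and invariant under joint dilation of $x$ and $v$. For $\iota=1$, invariance holds because the part of $|x-v|^{2\nu}$ of degree $2\nu$ in $v$ is $|v|^{2\nu}$. Normalising the larger of $|x|,|v|$ to one gives the following limits, uniformly in the directions $\hat x,\hat v$.

- As $|x|/|v|\to0$, $E\to1-\iota$.
- As $|v|/|x|\to0$, $E\to0$ if $2\nu\notin\mathbb N$. If $2\nu\in\mathbb N$, then $E=(-\hat v\cdot\nabla)^{2\nu}h(\hat x)/(2\nu)!+o(1)$. For odd $2\nu$ and $\hat v=\hat x$, the main term is $-1$.

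In particular $E$ is bounded. The vanishing moments give
$$h*a(x)=\sum_jb_jE(x,v_j)+\iota\sum_jb_j\log\max(|x|,|v_j|).\tag{8}$$

*The case $\iota=0$.* Here $|h*a|\le C$. Choose $j$ with $|b_j|\ge1/J$, and compare the probes $w_{3j-1}$ and $w_{3j+1}$ as $\vartheta\to0$. For $i\neq j$, the two values of $E(\cdot,v_i)$ differ by $o(1)$, since both probes are much closer to $0$ than $v_i$ or both are much farther. For $i=j$ they differ by at least $1-o(1)$. This proves (7) for small $\vartheta$.

*The case $\iota=1$.* Now $|v|^{2\nu}$ is a polynomial, so $\sum b_j=0$. Put $u_j=\log|v_j|$ and $\Upsilon(u)=\sum b_j\max(u,u_j)$. This function is piecewise linear, constant on $(-\infty,u_1]$, and zero on $[u_J,\infty)$. Its slope jumps by $b_j$ at $u_j$, so on some interval $[u_j,u_{j+1}]$ the slope has modulus at least $1/(2J)$. Hence $\|\Upsilon\|_\infty\ge c\log(1/\vartheta)$.

Choose $j<J$ with $|\Upsilon(u_j)|=\|\Upsilon\|_\infty$. If the ratios of the chain are nondecreasing, then $\log r_{3j+1}$ lies in the first third of $[u_j,u_{j+1}]$. If they are nonincreasing, then $\log r_{3j-1}$ lies in the last third of $[u_{j-1},u_j]$, or to the left of $u_1$ when $j=1$. In each case some probe $w$ has $|\Upsilon(\log|w|)|\ge\|\Upsilon\|_\infty/3$. The probe $w'=w_m$ has $\Upsilon(\log|w'|)=0$. By (8), $h*a(x)=\Upsilon(\log|x|)+O(1)$ uniformly in $\vartheta$. So (7) again holds for small $\vartheta$. ■

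### C.2. Proofs for the geometric arguments

**Proof of Lemma 8** Every bounded set can be split into $C(d,\vartheta)$ parts whose diameters are at most $\vartheta/2$ times its own. Start with the given points and repeatedly keep the part with the most points. If $M$ is large, we obtain arbitrarily many nested sets $X_0\supset X_1\supset\cdots$, each with at least two points, whose diameters satisfy $\Delta_{i+1}\le\vartheta\Delta_i/2$.

Choose $w_0$ in the last set. Each $X_i$ contains a point whose distance from $w_0$ lies in $[\Delta_i/2,\Delta_i]$. Ordered increasingly, these distances $r_i$ have consecutive ratios at least $1/\vartheta$. By the pigeonhole principle, a fixed fraction of the points have directions within $\vartheta$ of each other. Colour each triple $i<j<l$ of these according to whether $r_j^2\le r_ir_l$. Ramsey's theorem gives $m$ points all of whose triples have the same colour. Their consecutive ratios are monotone. ■

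**Proof of Lemma 9** Covering a ball by smaller sets gives the following bound. For $t\ge r$, a ball of radius $t$ meets at most $CM'(t/r)^d$ members of either family that have diameter at least $r$. Write $r_a=\operatorname{diam}G_a$ and $h_b=\operatorname{diam}H_b$.

First fix $a$ and sum over the $b$ with $h_b\ge r_a$. By (2), each term is at most $C(1+\operatorname{dist}(H_b,G_a)/r_a)^{-d-1}$. At most $CM'2^{jd}$ of these sets lie within distance $2^jr_a$ of $G_a$. So the sum is at most $CM'$.

Now fix $b$ and $x\in H_b$, and sum over the $a$ with $r_a>h_b$. Put $D_a=\operatorname{dist}(x,G_a)$. At most $CM'$ indices have $D_a\le2h_b$, and each contributes at most $C$. By the gradient bound in (2), every other index contributes at most
$$C\,(h_b/D_a)(1+D_a/r_a)^{-d-1}.$$
Let $t=2^ih_b$ with $i\ge1$. Among the indices with $t<D_a\le2t$, at most $CM'2^{jd}$ have $r_a\ge2^{-j}t$. Together these indices therefore contribute at most $CM'2^{-i}\sum_{j\ge0}2^{jd}2^{-j(d+1)}$. The sum over $i$ is at most $CM'$. ■

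### C.3. Proofs for the spectral arguments

**Proof of Lemma 11** The space $V_\varphi$ is the column space of $K=(\kappa(|z_j-z_i|^2))_{j\le N,i\in T}$. By (6) and admissibility, the smallest eigenvalue of the training block is at least $ce^{-2\nu\Lambda}/n\ge e^{-C\Lambda}$. The smallest singular value of $K$ is at least as large.

Let $j_0=\lceil C'\Lambda\rceil$. Define $\tilde\kappa=1$ on $[0,2^{-j_0})$ and $\tilde\kappa=0$ on $[2^{j_0},\infty)$. On each dyadic interval in between, let $\tilde\kappa$ be the Taylor polynomial of $\kappa$ of degree $j_0$ at the midpoint. By (1), $\kappa$ is holomorphic and bounded by one on $\operatorname{Re}t>0$. Cauchy's estimate thus bounds the error on these intervals by $3^{-j_0}$. With (K1) and (K2) for the two outer intervals, we get $\|\kappa-\tilde\kappa\|_\infty\le Ce^{-cj_0}$.

For large $C'$, the matrix $\tilde K$ built from $\tilde\kappa$ therefore has full column rank. Its column projection $\tilde P=\tilde K(\tilde K^\top\tilde K)^{-1}\tilde K^\top$ is within $1/(3n)$ of $P_\varphi$.

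Fix one of the polynomial parametrisations $\theta\mapsto(z_j)_{j\le N}$ in Assumption 3. Divide the parameters according to the signs of all $|z_i-z_j|^2-2^l$ with $|l|\le j_0$. On each part, $\tilde K$ is a polynomial in $\theta$ of degree $O(\Lambda^2)$. The entries of $\tilde P$ are then quotients $p_{ij}/p_0$ of polynomials of degree $O(n\Lambda^2)$, where $p_0=\det\tilde K^\top\tilde K$ is positive at admissible maps.

Divide again according to the signs of all $p_{ij}-tp_0$ with $t\in(3nN)^{-1}\mathbb Z\cap[-1,1]$. Within a resulting class, each entry of $\tilde P$ varies by at most $1/(3nN)$. So $\tilde P$ varies by at most $1/(3n)$ in operator norm, and $P_\varphi$ by at most $1/n$. Both divisions use at most $\Lambda^C$ polynomials of degree at most $\Lambda^C$. By (A1), there are at most $\Lambda^{Cp}$ classes in total. ■

### C.4. Proofs for the functional analytic arguments

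**Proof of Lemma 12** We may assume that $x$ is not a node. Let $a_x$ be the residual of $\delta_x$, and let $u=k*a_x$. Put $v(z)=e^{\omega\cdot(z-x)}$ with $|\omega|\le\alpha$. Since $u$ vanishes at the nodes,
$$\langle v^2a_x,u\rangle=u(x)=\|a_x\|_*^2\le1 .$$
After symmetrisation, the left side is the quadratic form of the kernel $\cosh(\omega\cdot z)k(z)$ evaluated at the measure $va_x$. The Fourier transform of this kernel is
$$\hat k(\xi)\operatorname{Re}\Big(1+\frac{2i\omega\cdot\xi-|\omega|^2}{1+|\xi|^2}\Big)^{-s},$$
which is at least $\hat k(\xi)/2$ if $\alpha$ is small. Hence
$$\|va_x\|_*^2\le2 .\tag{9}$$
If $|x-z_i|\ge1$, take $\omega=\alpha(z_i-x)/|z_i-x|$ and apply (6) to $va_x$. Its atom at $z_i$ is $-\ell_i(x)e^{\alpha|x-z_i|}$, which gives the claim. If $|x-z_i|<1$, use $|\ell_i(x)|\le\|\ell_i\|_{\mathcal H}$ and (6). ■

**Proof of Lemma 13** Translate so that $z_i=0$.

*Step 1: a Hilbert space embedding.* We argue as in Schoenberg (1938). For $t>0$ and $r\geq0$,
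$$e^{-tr}=\int_0^\infty e^{-ur^2}p_t(u)\,du,\qquad p_t(u)=t(4\pi u^3)^{-1/2}e^{-t^2/(4u)}.$$
These probability densities satisfy $p_{t+t'}\le p_t+p_{t'}$, and
$$(1-e^{-tr})(1-e^{-t'r})=\int_0^\infty(1-e^{-ur^2})(p_t+p_{t'}-p_{t+t'})(u)\,du .$$
By (K4), or directly if $\nu=1/2$, the function $(1-k(x-x'))^2$ is thus a positive mixture of the functions $1-e^{-u|x-x'|^2}$. Each of these is half the squared distance between kernel translates in a Gaussian RKHS. So there is a map $\Psi$ into a Hilbert space with $\Psi(0)=0$ and
$$1-k(x-x')=\|\Psi(x)-\Psi(x')\| .$$

*Step 2: a quadratic inequality.* For $x,x'\ne0$, write $r=r(x)=1-k(x)$ and $r'=r(x')$. Define
$$G=k(x-x')-k(x)-k(x')+1,\qquad P=2rr'+2\langle\Psi(x),\Psi(x')\rangle .$$
Then $0\le P\le(r+r')^2$ and $G=r+r'-\sqrt{(r+r')^2-P}$. The binomial series gives
$$(r+r')G=\frac P2+\sum_{j\ge2}c_j\frac{P^j}{(r+r')^{2j-2}},\qquad c_j>0 .$$
The kernels $P$, $P/2-rr'$ and $1/(r+r')=\int_0^\infty e^{-tr}e^{-tr'}dt$ are positive semidefinite. By the Schur product theorem, so is $(r+r')G-rr'$. Dividing by $rr'$ shows that $(1/r+1/r')G-1$ is positive semidefinite.

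Let $a$ be a measure with total mass $\bar a$ and atom $a_0$ at the origin, and suppose that $u=k*a$ vanishes at the origin. Since $G(x,0)=0$, we have $\sum_{z_j\neq0}a_jG(x,z_j)=u(x)+\bar a\,r(x)$. Positive semidefiniteness, applied to the atoms away from the origin, gives
$$(\bar a-a_0)^2\le2\sum_{z_j\ne0}a_j\frac{u(z_j)}{r(z_j)}+2\bar a(\bar a-a_0).$$
Equivalently,
$$a_0^2\le\bar a^2+2\sum_{z_j\ne0}a_j\frac{u(z_j)}{r(z_j)}.\tag{10}$$

*Step 3: the local Lagrange function.* Let $Z'$ be the set of nodes in $B(0,1)$, and let $\lambda$ be the Lagrange function of $0$ with respect to $Z'$. Fix $\zeta\in C_c^\infty(B(0,2))$ equal to one on $B(0,1)$. The Lagrange functions of $Z'$ sum to the minimum norm interpolant of $\zeta$, which has norm at most $C$.

Let $\mu$ be a measure with no atom at $0$, let $a$ be its residual with respect to $Z'$, and let $u=k*a$. Then $a_0=-\langle\mu,\lambda\rangle$ and $|\bar a|\le|\mu(\mathbb R^d)|+C\|\mu\|_*$. So (10) gives
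$$\langle\mu,\lambda\rangle^2\le2\mu(\mathbb R^d)^2+C\|\mu\|_*^2+2\langle\mu,u/r\rangle .\tag{11}$$

For $\mu=\delta_x$ we have $u(x)=\|a\|_*^2\le\|\delta_x-\delta_0\|_*^2=2r(x)$. Hence $\|\lambda\|_\infty\le C$.

Next let $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, and apply (11) to $\chi\mu$ for an arbitrary measure $\mu$. Both $\chi$ and $\chi/r$ belong to $C_c^\infty$, and $\|u\|_{\mathcal H}\le\|\chi\mu\|_*$. The right side is therefore at most $C_\chi\|\mu\|_*^2$. By duality, $\|\chi\lambda\|_{\mathcal H}\le C_\chi$.

Finally, write $\lambda=k*b$ with $b$ supported on $Z'$. For $|x|\ge3$, put $w=\zeta\cdot(\partial^\beta k)(x-\cdot)\in C_c^\infty$. Then
$$|\partial^\beta\lambda(x)|=|\langle b,w\rangle|=c\Big|\int\lambda\,(1-\Delta)^sw\Big|\le C_\beta e^{-|x|/2}.$$
Here we used $\|\lambda\|_\infty\le C$, (K1), and the continuity of $(1-\Delta)^s$ on the Schwartz space.

*Step 4: all nodes.* Fix a smooth $\chi$ that vanishes near $0$ and equals one on $\{|z|\ge1\}$. The last two estimates of Step 3 show that $\|e^{-\omega\cdot z}\chi\lambda\|_{\mathcal H}\le C$ for $|\omega|\le\alpha\le1/4$.

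Let $|x|\ge1$, with $x$ not a node, and let $a_x$ be the residual of $\delta_x$ with respect to all nodes. Then $\langle a_x,\lambda\rangle=0$. Moreover $\lambda=\chi\lambda$ at every atom of $a_x$ other than $0$. Therefore $\ell_i(x)=\langle a_x,\chi\lambda\rangle$, and (9) gives
$$|\ell_i(x)|\le\|va_x\|_*\,\|v^{-1}\chi\lambda\|_{\mathcal H}\le Ce^{\omega\cdot x}.$$
Choose $\omega=-\alpha x/|x|$. ■

**Proof of Lemma 14** A union bound gives $\min_{i\ne j}|x_i-x_j|\ge\exp(-n^{1/(2d)})$ with the stated probability. This implies the first claim.

Let $\gamma_1\le\dots\le\gamma_d$ be the singular values of $\Gamma$, and let $D=\max(1,\operatorname{diam}\Omega)$. The set $\Gamma^{-1}\Omega$ is covered by $C\prod_l\max(1,1/\gamma_l)$ unit balls. If $n$ balls do not suffice, then $\prod_l\min(1,\gamma_l)\le C/n$, and in particular $\gamma_1<1$. For $n^{-1/2}\le t\le1$, the set
$$\{v:|v|\le D,\ |\Gamma^{-1}v|\le t\}$$
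lies in a centred box with half-widths $\min(t\gamma_l,D)$. This box has volume at most $Ct/n$.

Increase each half-width to at least $n^{-2}$, double it, and round it up to a power of two. Replace the axes by the nearest frame in a fixed $n^{-2}/D$-net of the orthogonal group. The new box still contains the set and has volume at most $C_0t/n$. It belongs to a deterministic family of at most $n^C$ boxes.

Fix $t$ and a box $B$ in this family of volume at most $C_0t/n$. Given $x_1,\dots,x_{i-1}$, the probability that $x_i-x_j\in B$ for some $j<i$ is at most $Ct$. The number of such $i$ is thus stochastically dominated by a binomial variable with mean at most $Ctn$. By (A2), it exceeds $C'tn$ with probability at most $e^{-tn}$. The same holds with $j>i$.

Take a union bound over the boxes and the dyadic $t\in[n^{-1/2},1]$. With probability at least $1-n^Ce^{-\sqrt n}$, we get $\#\{i:q_i<t\}\le Ctn$ for all these $t$ and all $\Gamma$ under consideration. Together with the first claim, this yields
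$$\sum_i\log^d(1/q_i)\le Cn\sum_{j\ge0}(j+1)^d2^{-j}+C\sqrt n\,(2n^{1/(2d)})^d\le Cn .\qquad■$$

### C.5. Proofs of sharpness

**Proof of Theorem 3** We use only the first two feature coordinates. Let $\xi(x)$ be the first coordinate of $x$. It is bounded and has a bounded density under $\rho$. Put
$$R=n^{25},\qquad t(x)=n^{12}\big(F(x)+\theta\xi(x)\big),\qquad h_j(x)=(1-w|\xi(x)-\xi_j|)_+\quad(j=1,2).$$
Let $\Phi_n(F)$ consist of the maps
$$\varphi=(1-h_1-h_2)\,(t,R)+(h_1-h_2)\,(\delta,0)$$
with real parameters $\theta,\delta,w,\xi_1,\xi_2$. On $N$ inputs, the features are polynomials of degree at most three in the parameters once the signs of $6N$ polynomials of degree at most two are fixed. By (A1), the class has complexity $(5,n^{26})$.

With probability $1-O(1/n)$ we have $|y_1-y_2|\ge1/n$, $\max|y_i|\le n$, and $|\xi(x_i)-\xi(x_j)|\ge n^{-3}$ for all $i\ne j$. This event does not involve $F$, and we work on it. By symmetry assume $y_1>y_2$. Set $\xi_j=\xi(x_j)$ and take $w\ge n^3$. The training features are then $z_1=(\delta,0)$, $z_2=(-\delta,0)$, and $z_i=(t(x_i),R)$ for $i\ge3$.

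*Choice of $\theta$.* Draw $\theta$ uniformly from $[0,1/n]$. If $|\xi(x)-\xi(x')|\ge n^{-5}$, then $|t(x)-t(x')|\le n$ has probability at most $2n^{-5}$. So the numbers $t(x_i)$ are $n$-separated with probability $1-O(n^{-3})$. Moreover, the set
$$E=\{x:\min_i|t(x)-t(x_i)|\le n\}$$
has expected $\rho$-measure $O(n^{-4})$. Fix a $\theta$ for which the separation holds and $\rho(E)\le Cn^{-4}$.

*Choice of $\delta$.* With $k_j=k(\cdot-z_j)$, the interpolant of the first two points is
$$g_0=\frac{y_1+y_2}2\cdot\frac{k_1+k_2}{1+\kappa(4\delta^2)}+\frac{y_1-y_2}2\cdot\frac{k_1-k_2}{1-\kappa(4\delta^2)} .$$
Since $\nu>1/2$, (K2) gives $1-\kappa(4\delta^2)\le C\delta^{1+\beta}$ on $(0,1]$ for some $\beta>0$. Consider the equation
$$\frac{2(y_1-y_2)\,\delta\,|\kappa'(R^2)|}{1-\kappa(4\delta^2)}=n^{-12}.\tag{12}$$
The left side tends to infinity as $\delta\to0$. By (K3), it is less than $n^{-12}$ at $\delta=1$. So there is a solution $\delta\in(0,1)$, and it satisfies $\delta^\beta\ge ce^{-2R}$. In particular $\varphi$ is admissible for $\Lambda=n^{26}$.

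For $|t|\le Cn^{12}$, the mean value theorem gives $(k_1-k_2)(t,R)=4t\delta|\kappa'(b)|$ with $R^2\le b\le R^2+Cn^{24}$. By (K3), $\kappa'(b)/\kappa'(R^2)=1+O(1/n)$. The first term of $g_0$ is $O(ne^{-R/2})$ at these points. Thus (12) implies
$$g_0(t(x),R)=F(x)+O(1/n)\quad\text{uniformly in }x\in\Omega .$$

*The remaining points.* The full interpolant is
$$g_\varphi=g_0+\sum_{i\ge3}(y_i-g_0(z_i))\,\ell_i .$$
Here $q_i=1$ for $i\ge3$. By Lemma 12 and the separation of the $t(x_i)$, the sum at $(t(x),R)$ is $O(n)$ for $x\in E$ and $O(n^2e^{-\alpha n})$ for $x\notin E$. Hence
$$\|g_\varphi(t(\cdot),R)-F\|_{L^2(\rho)}\le C/n .$$
The bounded continuous function $g_\varphi$ does not depend on $w\ge n^3$. As $w\to\infty$, $\varphi(x)\to(t(x),R)$ for $\rho$-almost every $x$. Dominated convergence gives the claim for large $w$. ■

**Proof of the first claim in Remark 4** Let Assumptions 1 and 2 hold. Partition $\Omega$ into $n$ sets $\Omega_j$ on each of which $f^*$ varies by at most $2\|f^*\|_\infty/n$. Given $\xi_1,\dots,\xi_n\in\mathbb R$ and $\theta_1,\dots,\theta_n\in\mathbb R^d$, set $\varphi(x)=ie_1$ if $i$ is the first index with $\xi(x)=\xi_i$. If there is no such index, set $\varphi(x)=\theta_j$ for $x\in\Omega_j$.

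On $N$ inputs, the numbers $\xi_i$ produce at most $(N+1)^n$ patterns. For each pattern the features are affine in the $\theta_j$. So this class has complexity $(dn,n)$.

Take $\xi_i=\xi(x_i)$. Almost surely $\varphi$ is admissible and $g_\varphi$ does not depend on the $\theta_j$. With probability $1-O(e^{-cn})$, some label exceeds $\|f^*\|_\infty$ and some label is below $-\|f^*\|_\infty$. The continuous function $g_\varphi$ then takes every value in between. Choosing each $\theta_j$ so that $g_\varphi(\theta_j)$ is a value of $f^*$ on $\Omega_j$ gives $\mathcal R(\varphi)=O(n^{-2})$. ■
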